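# When is safety complete? Finite-table monitoring via VC dimension and stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monitors for metric first-order temporal logic (MFOTL) that compute with finite tables accept only *safe* formulas. We determine the data domains over which this restriction costs no expressive power. We consider future-bounded formulas without aggregation or recursion, and allow tables to be filtered by any condition definable in the domain. All MFOTL sentences whose quantifiers range over finite tables have safe equivalents if and only if every built-in constraint has finite VC dimension. Otherwise, one such sentence forces every deterministic online monitor to use memory exponential in the number of data values. With regular expressions, the dividing line moves from finite VC dimension to stability, so an infinite linear order already destroys completeness. We also give exact criteria for arbitrary quantifiers. Over pure equality, they imply that Huerta y Munive's fragment with dynamic free variables expresses every MFOTL formula whose result is always a finite table, even if its columns vary over time.

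## 1 Introduction

A first-order monitor reads a stream of events and reports the data values that satisfy a temporal specification. MonPoly and its verified counterpart VeriMon do this by computing a finite table for each subformula [3, 20]. They therefore accept only a syntactic fragment of MFOTL, the *safe* formulas.

Huerta y Munive [12] enlarged this fragment by letting the columns of a table change over time. His paper closes with two directions: transformations into safe formulas, and a notion of safety for the arithmetic, regular expressions and recursion of VeriMon+ [2, 22]. Behind both lies one question: does safety restrict only how a specification is written, or also what can be specified?

The difficulty is visible in the formula

$$q(x)\wedge \mathsf H\,\exists y\,\big(p(y)\wedge\delta(x;y)\big), \tag{1}$$

where $\delta$ is a built-in constraint. It selects the current requests $x$ that are related to some member of every batch seen so far. Its result is finite. However, $x$ arrives last, so the monitor must have prepared an answer for every possible $x$, using tables that contain only values it has already seen.

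Our main contribution is an exact answer. Call safety *complete* for a class of future-bounded formulas if each of them has a safe equivalent once its free variables are bound by a safe guard. We prove that safety, with definable filters and without aggregation or recursion, is complete exactly under the following conditions on the data domain. MFODL is the extension of MFOTL by regular expressions.

| | quantifiers over finite tables | arbitrary quantifiers |
|---|---|---|
| MFOTL | every constraint has finite VC dimension | restricted quantifier collapse |
| MFODL | every constraint is stable | restricted quantifier collapse, and every definable relation is stable |

For MFOTL (§3), we represent a value that has not yet arrived by a short tuple of values that have. Sample compression supplies such tuples. They change unboundedly often, whereas a temporal operator keeps its valuation fixed, and the main work is to reconcile the two. For regular expressions (§4), we need tuples that change only boundedly often, and these come from online learning. We apply the results to common domains in §5 and prove all the conditions necessary in §6.

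**Related work.** The equivalence of domain-independent and safe relational queries is classical [1]. Range restriction and bounded history encodings for temporal queries go back to Chomicki, Toman and Böhlen [8, 9]. Raszyk et al. [19] translate arbitrary relational calculus queries into pairs of safe ones, and Raszyk [18] extends this to MFOTL. To our knowledge, these translations have equality as their only constraint. Completeness for MFOTL over pure equality should be credited to that work. Other monitors avoid safety by representing infinite relations with automata [3], binary decision diagrams [11] or decision trees [14]. Our memory bound applies to any such representation.

Restricted quantifier collapse comes from constraint databases [4, 5]. The compression theorem we use is due to Eshel and Kaplan [10], following Chernikov and Simon [7] and Moran and Yehudayoff [17]. Our online learner is Littlestone's [15], in the definable form given by Shelah's rank [6, 21]. The lower bound for regular expressions uses the Krohn–Rhodes theorem [13] and is in the spirit of lower bounds on the group complexity of semigroups. We know of no earlier characterisation of the domains over which safety is complete.

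## 2 Metric First-Order Logics and Safety

A *data domain* $\mathbb D$ is a first-order structure with universe $D$ and two constants $0,1$ that denote distinct values. A *constraint* is an atomic formula of $\mathbb D$, such as $x=y$ or $x+y<z$. A *rigid* formula is any first-order formula of $\mathbb D$.

A *trace* assigns to each time-point $i\in\mathbb N$ a finite set of events $p(\bar a)$ and a time-stamp $\tau_i\in\mathbb N$. Time-stamps are non-decreasing and unbounded. The formulas of MFOTL are

$$\varphi::=p(\bar x)\mid\text{constraint}\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\exists x\,\varphi\mid\mathsf Y_I\varphi\mid\mathsf X_I\varphi\mid\varphi\,\mathsf S_I\,\varphi\mid\varphi\,\mathsf U_I\,\varphi ,$$

where $I$ is a non-empty interval of $\mathbb N$, omitted when it is $[0,\infty)$. Quantifiers range over $D$.

The formula $\mathsf Y_I\alpha$ holds at $i$ if $i>0$, $\tau_i-\tau_{i-1}\in I$ and $\alpha$ holds at $i-1$. The formula $\alpha\,\mathsf S_I\,\beta$ holds at $i$ if, for some $j\le i$ with $\tau_i-\tau_j\in I$, $\beta$ holds at $j$ and $\alpha$ holds throughout $(j,i]$. The operators $\mathsf X$ and $\mathsf U$ are their mirror images. We write $\mathsf P_I\alpha=\top\,\mathsf S_I\,\alpha$, $\mathsf F_I\alpha=\top\,\mathsf U_I\,\alpha$ and $\mathsf H_I\alpha=\neg\mathsf P_I\neg\alpha$. Trigger and release abbreviate the duals of $\mathsf S$ and $\mathsf U$.

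MFODL adds the *matches* $\blacktriangleleft_I r$ and $\blacktriangleright_I r$, where $r::=\star\mid\varphi?\mid r+r\mid rr\mid r^*$. The expression $\star$ matches each pair $(j,j+1)$, and the test $\varphi?$ matches $(j,j)$ if $\varphi$ holds at $j$. The other operations are union, composition and reflexive transitive closure. Then $\blacktriangleleft_I r$ holds at $i$ if $r$ matches some $(j,i)$ with $\tau_i-\tau_j\in I$, and $\blacktriangleright_I r$ is its mirror image.

**All formulas in this paper are future-bounded**: the intervals of $\mathsf U$ and $\blacktriangleright$ are bounded. A *past* formula contains none of $\mathsf X,\mathsf U,\blacktriangleright$. Two formulas are *equivalent* if they agree on all traces, time-points and valuations.

**Safe formulas.** The formulas $\top$ and $p(\bar x)$ are safe. If $\alpha$ and $\beta$ are safe, so are:

- $\alpha\wedge\beta$, $\exists x\,\alpha$, $\mathsf Y_I\alpha$ and $\mathsf X_I\alpha$;
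- $\alpha\vee\beta$, if $\operatorname{fv}\alpha=\operatorname{fv}\beta$;
- $\beta\wedge\neg\alpha$, $\lambda\,\mathsf S_I\,\beta$ and $\lambda\,\mathsf U_I\,\beta$, if $\lambda\in\{\alpha,\neg\alpha\}$ and $\operatorname{fv}\alpha\subseteq\operatorname{fv}\beta$;
- the *filter* $\beta\wedge\rho$, if $\rho$ is rigid and $\operatorname{fv}\rho\subseteq\operatorname{fv}\beta$;
- the *assignment* $\beta\wedge x=t$, if $t$ is a term with $\operatorname{fv}t\subseteq\operatorname{fv}\beta$;
- in MFODL, $\blacktriangleleft_I(\beta?\,r)$ and $\blacktriangleright_I(r\,\beta?)$, if each test of $r$ is a safe formula or the negation of one, with free variables in $\operatorname{fv}\beta$.

This fragment is modelled on that of VeriMon+ without aggregation and recursion, except that we admit any rigid filter. If $\mathbb D$ has quantifier elimination, the proof of Lemma 4 reduces all filters to constraints. We write $\alpha_i$ for the table of valuations that satisfy a safe $\alpha$ at $i$. Induction on the rules above gives the following.

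**Fact A.** For every safe $\theta$ there is a finite set $\mathcal T$ of terms such that, for each safe subformula $\alpha$, each entry of $\alpha_i$ is a term of $\mathcal T$ applied to values from a finite prefix of the trace. This prefix determines $\alpha_i$. It ends at $i$ if $\theta$ is a past formula. On traces with $\tau_j=j$, it ends at $i+\ell$ for a constant $\ell$.

In particular, the tables of a safe past formula have size polynomial in the number of values seen.

**Completeness.** A *restricted quantifier* has the form $\exists\bar y\,(\gamma\wedge\varphi)$, with a safe *guard* $\gamma$ and $\bar y\subseteq\operatorname{fv}\gamma$. *Restricted formulas* are built from safe formulas and constraints using Boolean connectives, temporal operators and restricted quantifiers. There are no side conditions on negations, disjunctions or temporal operators.

Safety is *complete* for a class of formulas if $\gamma\wedge\varphi$ is equivalent to a safe formula of the same logic whenever $\varphi$ is in the class, $\gamma$ is safe and $\operatorname{fv}\varphi\subseteq\operatorname{fv}\gamma$. Taking $\gamma=\top$ covers all sentences of the class.

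**Conditions on the domain.** Let $\delta(\bar x;\bar y)$ be rigid.

- Its *VC dimension* is the supremum of the sizes of the finite sets of tuples on which the predicates $\delta(\bar a;\cdot)$ cut out every subset.
- Its *Littlestone dimension* is the supremum of the depths of the complete binary trees, with inner nodes labelled by tuples $\bar b$, in which the answers along each branch are those of some $\delta(\bar a;\cdot)$.
- It is *unstable* if there are arbitrarily long sequences $(\bar a_k,\bar b_k)_k$ such that $\delta(\bar a_k;\bar b_l)$ holds exactly when $l\le k$.

Stability is equivalent to finite Littlestone dimension, and it implies finite VC dimension. Both properties are preserved by Boolean combinations [6, 10, 21]. When we name no partition of the variables, we mean every partition.

The domain has *restricted quantifier collapse* (RQC) if every first-order formula over $\mathbb D$ and additional finite relations is equivalent to one built from relation atoms and rigid formulas, with quantifiers ranging only over the values in those relations. Infinite pure sets, the real ordered field and Presburger arithmetic have RQC. Moreover, RQC implies that all rigid formulas have finite VC dimension. See [4, §2] for these results.

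**Theorem 1.** *Safety is complete for restricted MFOTL if and only if every constraint has finite VC dimension. In that case, past formulas have past translations, and formulas whose intervals are all bounded have translations whose intervals are all bounded. Otherwise, for some restricted past sentence, every deterministic online monitor needs $2^{\Omega(n)}$ bits on some prefix with at most $n$ distinct values.*

**Theorem 2.** *Safety is complete for restricted MFODL if and only if every constraint is stable. In that case, past formulas have past translations.*

**Theorem 3.** *Safety is complete for all of MFOTL if and only if $\mathbb D$ has RQC. It is complete for all of MFODL if and only if $\mathbb D$ has RQC and every rigid formula is stable.*

## 3 Completeness of Safety

In this section, every constraint has finite VC dimension. We move all temporal operators inside safe subformulas, one operator at a time.

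**Flat formulas.** A formula is *flat* if it is built from safe and rigid *leaves* using Boolean connectives and restricted quantifiers. It is *tame* if, in addition, every rigid leaf containing a free variable of the whole formula is quantifier-free. Tame formulas are closed under Boolean connectives and restricted quantifiers.

**Lemma 4.** *If $\gamma$ is safe, $\varphi$ is flat and $\operatorname{fv}\varphi\subseteq\operatorname{fv}\gamma$, then $\gamma\wedge\varphi$ is equivalent to a safe formula with the same free variables as $\gamma$.*

*Proof.* Use induction on $\varphi$. For leaves, $\gamma\wedge\varphi$ is already safe. Distribute $\gamma$ over $\wedge$ and $\vee$. For the remaining cases, with $\bar y$ renamed apart, use
$$\gamma\wedge\neg\varphi\equiv\gamma\wedge\neg(\gamma\wedge\varphi),\qquad \gamma\wedge\exists\bar y\,(\gamma'\wedge\varphi)\equiv\exists\bar y\,\big((\gamma\wedge\gamma')\wedge\varphi\big).\qquad\square$$

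It therefore suffices to show that applying a temporal operator to tame formulas gives, up to equivalence, a tame formula. For a safe $B(y)$ with one free variable, we write $B(\bar y)$ for $\bigwedge_l B(y_l)$, and $\exists\bar y\in B$ for the quantifier with this guard.

**Lemma 5.** *Let $\alpha_1,\dots,\alpha_m$ be tame, with free variables among $\bar x$. There are a safe $B(y)$, whose table always contains $0$ and $1$, and a quantifier-free rigid $\delta(\bar x;\bar y)$ with the following property. Each $\alpha_l$ is equivalent to a flat formula in which $\bar x$ occurs only in leaves $\delta(\bar x;\bar w)$, where each entry of $\bar w$ is $0$, $1$ or a variable quantified over $B$.*

*Proof.* Let $B$ be the disjunction of $\top\wedge y=0$, $\top\wedge y=1$ and all one-variable projections of the safe leaves and guards. Replace each $\exists\bar w\,(\gamma\wedge\varphi)$ by $\exists\bar w\in B\,(\gamma\wedge\varphi)$, and regard $\gamma$ as a leaf. Replace each safe leaf $\gamma(\bar u)$ by $\exists\bar w\in B\,(\gamma(\bar w)\wedge\bar w=\bar u)$.

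Now $\bar x$ occurs only in finitely many quantifier-free leaves. After padding with dummy variables, these are instances of formulas $\delta_k(\bar x;\bar v)$. Each of them is an instance of $\delta(\bar x;\bar s,\bar v)=\bigvee_k\big(s_k=1\wedge\delta_k(\bar x;\bar v)\big)$ with $\bar s$ set to constants. $\square$

**Names.** Given a rigid *decoder* $\psi(\bar y;\bar c)$, we say that $\bar c$ *names $\bar a$ over* $A\subseteq D$ if $\delta(\bar a;\bar b)\leftrightarrow\psi(\bar b;\bar c)$ holds for all tuples $\bar b$ from $A$.

**Fact B** (Eshel and Kaplan [10, Theorem 14]). *If $\delta$ has finite VC dimension, there is a decoder $\psi$ such that, for every finite $A\subseteq D$ with $|A|\ge2$, every $\bar a$ has a name over $A$ whose entries lie in $A$.*

For $\alpha$ in the form of Lemma 5, let $\alpha^\psi(\bar c)$ be the flat formula obtained by replacing each $\delta(\bar x;\bar w)$ by $\psi(\bar w;\bar c)$. Then

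$$\text{if $\bar c$ names $\bar a$ over a superset of $B_j$, then $\alpha(\bar a)$ and $\alpha^\psi(\bar c)$ agree at $j$.} \tag{2}$$

We assume nothing about the VC dimension of $\psi$. This is the reason for tracking tameness: in our translations, $\psi$ is applied only to bound variables.

**Previous and next.** These operators can be pushed to the leaves. They distribute over $\wedge$ and $\vee$ and preserve safe leaves. For rigid $\rho$, we have
$$\mathsf Y_I\rho\equiv\mathsf Y_I\top\wedge\rho,\qquad \mathsf Y_I\neg\alpha\equiv\mathsf Y_I\top\wedge\neg\mathsf Y_I\alpha,\qquad \mathsf Y_I\exists\bar y\,(\gamma\wedge\alpha)\equiv\exists\bar y\,(\mathsf Y_I\gamma\wedge\mathsf Y_I\alpha).$$
The same laws hold for $\mathsf X_I$.

**Epochs.** A name is meaningful only together with the set over which it was chosen. To use old names, we must recover old sets from a present table. We do so by labelling each set with its most recent change.

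Take $B$ and $\delta$ from Lemma 5 for the operands of the operator at hand, and $\psi$ from Fact B. Let $b\le\infty$ be the supremum of the operator's interval. Put $K=[0,b]$ and $J=[0,2b]$, both read as $[0,\infty)$ if $b=\infty$. Let $W_i=\{j\le i\mid\tau_i-\tau_j\in K\}$. Define the safe formulas

$$\begin{aligned}
A(y)&=\mathsf P_JB(y),\\
\mathit{Ch}(s,y)&=\big(A(y)\wedge\neg\mathsf Y_JA(y)\wedge s=0\big)\vee\big(\mathsf Y_JA(y)\wedge\neg A(y)\wedge s=1\big),\\
\mathit{ch}&=\exists s\,\exists y\,\mathit{Ch}(s,y),\\
E(s,y)&=\big(\neg\mathit{ch}\ \mathsf S_K\ \mathit{Ch}(s,y)\big)\vee\big(\top\wedge\neg\mathsf P_K\mathit{ch}\wedge s=1\wedge y=0\big).
\end{aligned}$$

Thus $\mathit{Ch}(0,y)$ records that $y$ enters $A$, and $\mathit{Ch}(1,y)$ that it leaves. Since $0$ never leaves, the pair $(1,0)$ is free to mean "no recent change".

**Lemma 6.** *Every $E_j$ is non-empty. If $j<j'$, $\tau_{j'}-\tau_j\in K$ and $E_j\cap E_{j'}\ne\emptyset$, then $A_j=A_{j'}$.*

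*Proof.* For non-emptiness, take the last change in $W_j$, or $(1,0)$ if there is none.

Next, the same change cannot occur at two time-points $k<k'$ with $\tau_{k'}-\tau_k\in J$.

- Suppose $y$ enters at $k$. Then $y\in B_k$, since an earlier witness for $A(y)$ would make $\mathsf Y_JA(y)$ true at $k$. Hence $\mathsf Y_JA(y)$ holds at $k'$, and $y$ does not enter there.
- Suppose $y$ leaves at both $k$ and $k'$. Then $y\in A_{k'-1}$, witnessed by $y\in B_l$ for some $l<k'$. Since $y\notin A_k$, we have $l>k$. Hence $y\in A_{k'}$, a contradiction.

Now let $e\in E_j\cap E_{j'}$. We claim that no change occurs in $(j,j']$. This is immediate if $e=(1,0)$. Otherwise, the change $e$ occurs at some $k\in W_j$ and at some $k'\in W_{j'}$, and no change occurs in $(k',j']$. If $k'>j$, then $k<k'$ and $\tau_{k'}-\tau_k\in J$, which we have excluded. So $k'\le j$, and the claim follows.

All gaps between time-stamps from $j$ to $j'$ lie in $J$. The absence of changes therefore gives $A_j=A_{j'}$. $\square$

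Let $u=(e,\bar c)$ consist of an epoch label $e=(s,y)$ and a name. Define

$$\begin{aligned}
N(u)&=E(e)\wedge A(\bar c),\\
\mathit{Mem}(e,z)&=\mathsf P_K\big(E(e)\wedge A(z)\big),\\
\mathit{Fit}(\bar x,u)&=\forall\bar y\,\Big(\bigwedge\nolimits_l\mathit{Mem}(e,y_l)\to\big(\delta(\bar x;\bar y)\leftrightarrow\psi(\bar y;\bar c)\big)\Big).
\end{aligned}$$

The first two formulas are safe and the third is flat. For an operand or negated operand $\alpha$, let $\widehat\alpha(u)$ be the safe equivalent of $N(u)\wedge\alpha^\psi(\bar c)$ given by Lemma 4.

**Lemma 7.** *Let $j\in W_i$. For every $\bar a$, some $u$ satisfies $N(u)$ at $j$ and $\mathit{Fit}(\bar a,u)$ at $i$. For every such $u$, the formulas $\alpha(\bar a)$ and $\widehat\alpha(u)$ agree at $j$.*

*Proof.* Let $e\in E_j$. Any two time-points of $W_i$ have time-stamps at most $b$ apart. By Lemma 6, the set of $z$ satisfying $\mathit{Mem}(e,z)$ at $i$ is exactly $A_j$. So $\mathit{Fit}(\bar a,e,\bar c)$ holds at $i$ if and only if $\bar c$ names $\bar a$ over $A_j\supseteq B_j$. Apply Fact B and (2). $\square$

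**Once.** Since $\widehat\alpha(u)$ implies $N(u)$, Lemma 7 gives

$$\mathsf P_I\,\alpha(\bar x)\ \equiv\ \exists u\,\big(\mathsf P_I\widehat\alpha(u)\wedge\mathit{Fit}(\bar x,u)\big). \tag{3}$$

The right-hand side is tame.

**Since.** First let the interval be $K$. Put $\mathit{good}=\widehat\beta$ and $\mathit{bad}=\widehat{\neg\alpha}$, and define the safe formula
$$\mathit{Later}(u,u')=\neg\mathit{good}(u)\ \mathsf S_K\ \big(\mathit{bad}(u')\wedge\mathsf P_K\mathit{good}(u)\wedge\neg\mathit{good}(u)\big).$$
We claim that $\alpha\,\mathsf S_K\,\beta$ is equivalent to the tame formula

$$\exists u\,\Big(\mathsf P_K\mathit{good}(u)\wedge\mathit{Fit}(\bar x,u)\wedge\neg\exists u'\,\big(\mathit{Later}(u,u')\wedge\mathit{Fit}(\bar x,u')\big)\Big). \tag{4}$$

Suppose $j\in W_i$ witnesses $\alpha\,\mathsf S_K\,\beta$ at $i$. Choose $u$ for $j$ by Lemma 7, so that $\mathit{good}(u)$ holds at $j$. Suppose some $u'$ satisfies $\mathit{Later}$ and $\mathit{Fit}$ at $i$. Then $\mathit{bad}(u')$ holds at some $k\in W_i$, and $\mathit{good}(u)$ fails throughout $[k,i]$. Hence $k>j$. By Lemma 7, $\alpha$ fails at $k$, a contradiction. So (4) holds.

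Conversely, let $u$ witness (4), and let $j$ be the last point of $W_i$ at which $\mathit{good}(u)$ holds. Then $\beta$ holds at $j$. Suppose $\alpha$ fails at some $k\in(j,i]$. Lemma 7 gives a $u'$ with $\mathit{bad}(u')$ at $k$ and $\mathit{Fit}(\bar x,u')$ at $i$. The point $k$ then witnesses $\mathit{Later}(u,u')$, contradicting (4). This proves the claim.

For an interval $I$ with minimum $a>0$, we use a propositional identity:

$$\alpha\,\mathsf S_I\,\beta\ \equiv\ \mathsf P_I\beta\ \wedge\ \mathsf H_{[0,a)}\big(\alpha\wedge\mathsf Y_K(\alpha\,\mathsf S_K\,\beta)\big). \tag{5}$$

A witness for the left-hand side precedes all points of age less than $a$, so the right-hand side follows. For the converse, let $k$ be the earliest point of age less than $a$. Then $\alpha$ holds on $[k,i]$, and $\alpha\,\mathsf S_K\,\beta$ holds at $k-1$ with some witness $j'$. If $j$ witnesses $\mathsf P_I\beta$, then $\max(j,j')$ witnesses the left-hand side. Every operator on the right of (5) has already been treated.

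**Until.** Reverse the direction of time in Lemmas 6 and 7 and in (3)–(5), replacing $\mathsf Y,\mathsf S,\mathsf P$ by $\mathsf X,\mathsf U,\mathsf F$. The arguments use only that time-stamps are monotone and that the windows are finite. The latter remains true because $b<\infty$ and time-stamps are unbounded. We have proved the following.

**Proposition 8.** *If all constraints have finite VC dimension, then applying $\mathsf Y_I,\mathsf X_I,\mathsf S_I$ or $\mathsf U_I$ to tame formulas gives a formula equivalent to a tame one.*

The proof never looks inside safe leaves, so these may belong to MFODL. By induction, every restricted MFOTL formula is equivalent to a tame one, and Lemma 4 gives completeness. Translating a past operator introduces only past operators. Translating an operator with a bounded interval introduces only bounded intervals. This proves the positive part of Theorem 1.

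**Arbitrary quantifiers.** Suppose $\mathbb D$ has RQC. Add a relation symbol for every rigid formula. All constraints still have finite VC dimension, and every flat formula can now be written as a tame one.

If $\alpha$ is flat, then $\exists x\,\alpha$ is a first-order formula over $\mathbb D$ and the finite tables of its safe leaves and guards. Here a closed leaf $\gamma$ is represented by the table of $\gamma\wedge y=0$. By RQC, this formula is equivalent to one that quantifies only over the values in these tables. Those values form the table of a safe formula, so the result is flat. Together with Proposition 8 and Lemma 4, this proves the positive part of Theorem 3 for MFOTL.

**Dynamic free variables.** We can now determine the expressive power of the predicate *is-safe* of [12].

**Corollary 9.** *Let $\mathbb D$ be an infinite set with equality and constants. An MFOTL formula $\varphi$ is equivalent to one satisfying is-safe if and only if the following holds at every time-point of every trace: for some set $X$ of variables, the valuations satisfying $\varphi$ are those whose restriction to $X$ lies in a finite table.*

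*Proof.* Necessity follows from the correctness theorem of [12].

For sufficiency, flatten $\varphi$, take $B$ from Lemma 5, and enlarge $B$ by the constants that occur in the flat formula. The set of satisfying valuations at $i$ is invariant under all permutations of $D$ that fix $B_i$ pointwise. Hence the finite table has all its entries in $B_i$.

For $X\subseteq\operatorname{fv}\varphi$, let $\bar x_X$ list $X$ and let $\bar z$ list the other free variables. Put $\varphi_X=B(\bar x_X)\wedge\exists\bar z\,\varphi$ and $s_X=\forall\bar x_X\forall\bar z\,(\varphi\leftrightarrow\varphi_X)$. At each time-point some $s_X$ holds, so
$$\varphi\equiv\bigwedge\nolimits_X(\neg s_X\vee\varphi_X).$$
By Theorem 3, each $\neg s_X$ and each $\varphi_X$ has a safe equivalent. By quantifier elimination, its filters can be taken to be equalities, and it then satisfies is-safe [12, §3]. Finally, is-safe is closed under conjunction, and under disjunction when one disjunct is closed. $\square$

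## 4 Translation of Dynamic Operators

Consider a match whose tests $\alpha_1,\dots,\alpha_m$ are tame, and take $B$ and $\delta$ from Lemma 5. For a safe $A(y)$ and a decoder $\psi$, write
$$\mathit{Fit}_A(\bar x,\bar c)=\forall\bar y\in A\,\big(\delta(\bar x;\bar y)\leftrightarrow\psi(\bar y;\bar c)\big).$$

**Future matches.** Finite VC dimension suffices here, because one name can serve for the whole window. Let $b=\max I$, let $A=\mathsf F_{[0,b]}B$, and take $\psi$ from Fact B. Put $G(\bar c)=\bigwedge_l\mathsf P_{[0,b]}A(c_l)$. Obtain $\widehat r$ from $r$ by replacing each test $\alpha$ by the safe equivalent of $G(\bar c)\wedge\alpha^\psi(\bar c)$. Then
$$\blacktriangleright_I r\ \equiv\ \exists\bar c\in A\,\big(\blacktriangleright_I(\widehat r\ G?)\wedge\mathit{Fit}_A(\bar x,\bar c)\big).$$
Indeed, let $j\ge i$ with $\tau_j-\tau_i\le b$. Then $B_j\subseteq A_i$, and $G(\bar c)$ holds at $j$ for every $\bar c$ from $A_i$. So (2) applies throughout the window.

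**Past matches.** Add the closed safe tests $\mathsf Y_{[g,g]}\top$ for all $g$ up to the largest finite endpoint of $I$. There is a deterministic finite automaton $\mathcal M$ that reads the truth values of the tests at $0,\dots,i$ and decides $\blacktriangleleft_I r$ at $i$. It keeps a set of pairs, each consisting of a state of a nondeterministic automaton for $r$ and an elapsed time, capped above that endpoint. We must express the state of $\mathcal M$ under the valuation $\bar x$.

Put $A=\mathsf PB$, so that $A_0\subseteq A_1\subseteq\cdots$. Assume now that all constraints are stable. Then $\delta$ has finite Littlestone dimension $L$.

We use Littlestone's learner as the decoder. For a list $s$ of examples $(\bar b,\varepsilon)$ with $\varepsilon\in\{0,1\}$, let $\operatorname{rk}s$ be the Littlestone dimension of the class of predicates $\delta(\bar a;\cdot)$ consistent with $s$, or $-1$ if there are none. The list *predicts* $1$ at $\bar b$ if appending $(\bar b,1)$ preserves the rank, and predicts $0$ otherwise.

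For a consistent list, the two possible labels cannot both preserve the rank, since that would give a deeper tree. Hence appending a mispredicted tuple with its true label lowers the rank. Starting from the empty list, this can happen at most $L$ times.

Code lists of length at most $L$ by tuples $\bar c$ of a fixed length, using $0$ and $1$ for labels, flags and padding. For each $n$, the condition $\operatorname{rk}s\ge n$ is first-order in the code. So the prediction is given by a rigid formula $\psi(\bar y;\bar c)$.

**Proposition 10.** *If all constraints are stable, a past match with tame tests is equivalent to a tame formula.*

*Proof.* Let $\mathit{new}(\bar c)=A(\bar c)\wedge\neg\mathsf YA(\bar c)$. It holds exactly at the first time-point at which all entries of $\bar c$ are in $A$. Let $\widehat\alpha_l(\bar c)$ be the safe equivalent of $A(\bar c)\wedge\alpha_l^\psi(\bar c)$.

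For states $q',q$ of $\mathcal M$, Kleene's theorem gives a safe match $\mathit{Move}_{q',q}(\bar c)$ that begins with the test $\mathit{new}(\bar c)$. It says that $\mathcal M$ goes from $q'$ to $q$ when it reads the values of the $\widehat\alpha_l(\bar c)$ from that time-point to the present, both included. Define $R_{0,q}=\neg\top$ and

$$R_{n+1,q}(\bar x)=\exists\bar c\in A\,\Big(\mathit{Fit}_A(\bar x,\bar c)\wedge\bigvee\nolimits_{q'}\Big[\mathit{Move}_{q',q}(\bar c)\wedge\mathsf P\big(\mathit{new}(\bar c)\wedge\mathit{Prev}_{n,q'}(\bar x)\big)\Big]\Big).$$

Here $\mathit{Prev}_{n,q'}$ is $\mathsf YR_{n,q'}$, with the extra disjunct $\neg\mathsf Y\top$ if $q'$ is initial. By Proposition 8 and induction on $n$, each $R_{n,q}$ is equivalent to a tame formula.

Fix $\bar a$, and let $q_i$ be the state of $\mathcal M$ after time-point $i$ under $\bar a$. A name for $\bar a$ over $A_i$ is also a name over every earlier $A_j$. By (2) and induction on $n$, if $R_{n,q}(\bar a)$ holds at $i$, then $q=q_i$.

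For the converse, run the learner along the trace. Starting from the empty list, obtain $s_j$ from $s_{j-1}$ by appending mispredicted tuples from $A_j$, with their true labels, until none remains. Then $|s_j|\le L$, and the code of $s_j$ names $\bar a$ over $A_j$. We show by induction on $i$ that $R_{n,q_i}(\bar a)$ holds at $i$ for every $n>|s_i|$.

Let $\bar c$ be the code of $s_i$. Let $j\le i$ be the last time-point at which the list grew, or $0$ if it never grew. All entries of $\bar c$ lie in $A_j$.

- If $j=0$, then $\mathit{new}(\bar c)$ holds at $0$, and we take the initial state for $q'$.
- If $j>0$, the first tuple appended at $j$ has an entry outside $A_{j-1}$, because $s_{j-1}$ makes no mistake over $A_{j-1}$. So $\mathit{new}(\bar c)$ holds at $j$. Moreover $|s_{j-1}|<n-1$, so $R_{n-1,q_{j-1}}(\bar a)$ holds at $j-1$. We take $q'=q_{j-1}$.

In both cases, (2) gives $\mathit{Move}_{q',q_i}(\bar c)$ at $i$, which completes the induction. The match is therefore equivalent to the disjunction of the $R_{L+1,q}$ over all accepting states $q$. $\square$

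Only past operators were introduced in this proof. With §3, we obtain the positive parts of Theorem 2 and of Theorem 3 for MFODL.

**Past recursion.** VeriMon+ also permits definitions $R(\bar z):=\alpha$, where $\alpha$ is safe when $R$ is read as an event predicate and $R$ occurs only directly under $\mathsf Y$ [22]. Such definitions remove the need for stability.

**Proposition 11.** *If all constraints have finite VC dimension, then $\gamma\wedge\varphi$ has a safe equivalent with past recursion, for every restricted MFODL formula $\varphi$ and safe $\gamma$ with $\operatorname{fv}\varphi\subseteq\operatorname{fv}\gamma$.*

*Proof.* Only past matches need a new argument. Take $\mathcal M$ and $A$ as above, and $\psi$ from Fact B. Let $\mathit{St}_q(\bar c)$ hold if $A(\bar c)$ holds and $\mathcal M$ moves to $q$ on the current values of the $\alpha_l^\psi(\bar c)$ from a state $q'$ such that either

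- the time-point is $0$ and $q'$ is initial, or
- for some $\bar c'$, $\mathsf Y\mathit{St}_{q'}(\bar c')$ holds, and $\psi(\cdot;\bar c)$ and $\psi(\cdot;\bar c')$ agree on all tuples from $\mathsf YA$.

After coding $q$ with $0$ and $1$, Lemma 4 makes this a safe recursive definition. Suppose $\bar c$ is from $A_i$ and names $\bar a$ over $A_i$. By induction on $i$, $\mathit{St}_q(\bar c)$ holds at $i$ exactly when $q=q_i$. Indeed, any $\bar c'$ in the second case names $\bar a$ over $A_{i-1}$, and Fact B supplies one. The match is thus equivalent to the disjunction of $\exists\bar c\,(\mathit{St}_q(\bar c)\wedge\mathit{Fit}_A(\bar x,\bar c))$ over accepting $q$. $\square$

## 5 Monitoring Examples

**Sensor coverage (order and real arithmetic).** In each round, sensors announce the ranges $p(y,z)$ that they cover. The formula
$$q(x)\wedge\mathsf H\,\exists y\,\exists z\,\big(p(y,z)\wedge y<x\wedge x<z\big)$$
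selects the requested positions that have always been covered. It is not safe, but Theorem 1 gives it a safe past equivalent. A name for $x$ consists of its nearest announced endpoints, with flags for equality and missing neighbours.

More generally, by Theorem 3, every MFOTL sentence over the real ordered field has a safe equivalent whose filters are polynomial equations and inequalities. The analogous statement holds for Presburger arithmetic with congruences.

**Integer readings (multiplication).** Constraints over $(\mathbb Z,+,-,\times,<)$ have finite VC dimension, since they are restrictions of real polynomial constraints. So Theorem 1 applies.

If the input has only quantifier-free filters, the output needs no quantified integer filters either. Translate over the reals and eliminate quantifiers there. On an integer trace, all tables contain only integers, so both formulas have the same meaning over $\mathbb Z$ as over $\mathbb R$.

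**Common factors (remainder).** Let $\delta(x;y)$ be $x\bmod y=0$. Products of primes cut out every subset of any finite set of primes, so the VC dimension is infinite. By Proposition 12 below, formula (1) then requires memory exponential in the number of values seen. No relaxation of safety that keeps the stored information polynomial in that number can admit it.

**Ranks (regular expressions).** Consider the property that an odd number of time-points so far had a reading at most the current request. Over any infinite linear order, it is a restricted past MFODL sentence. By Proposition 13 below, it has no safe equivalent, even with future operators and arbitrary definable filters. It does have one with past recursion, by Proposition 11. If "at most" is replaced by "equal to", recursion is unnecessary, by Theorem 2.

## 6 Incompleteness

We now prove that the conditions of Theorems 1–3 are necessary. For a rigid $\delta(\bar x;\bar y)$, write $\chi(\bar x)=\exists\bar y\,(p(\bar y)\wedge\delta(\bar x;\bar y))$.

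### Infinite VC dimension

**Proposition 12.** *If $\delta$ has infinite VC dimension, then $\exists\bar x\,(q(\bar x)\wedge\mathsf H\chi(\bar x))$ has no safe MFOTL equivalent. For every even $n\geq 2$, any deterministic online monitor for it reaches at least $2^{\binom n{n/2}}$ states on prefixes with at most $n|\bar y|$ values.*

*Proof.* Choose $\bar b_1,\dots,\bar b_n$ and, for each $T\subseteq\{1,\dots,n\}$, a tuple $\bar a_T$ such that $\delta(\bar a_T;\bar b_l)$ holds exactly when $l\notin T$. Let $S_0,\dots,S_{m-1}$ list the subsets of size $n/2$.

For a family $\mathcal F$ of these subsets and one such subset $T$, define a trace with $\tau_i=i$. If $i<m$ and $S_i\in\mathcal F$, the events at $i$ are the $p(\bar b_l)$ with $l\in S_i$. At all other time-points, they are all the $p(\bar b_l)$. At one time-point $m'\ge m$, add $q(\bar a_T)$.

The sentence holds at $m'$ exactly when $T\notin\mathcal F$. Hence the $2^m$ families lead a monitor to distinct states after $m$ time-points.

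Suppose $\theta$ is a safe equivalent, and let $w\ge1$ exceed its finite interval endpoints. Consider two traces with $\tau_i=i$ that have the same events from $m$ on, and the same tables for all safe subformulas at $m,\dots,m+w$. We claim that they have the same tables at all $i\ge m$.

Use induction on the subformula, and then on $i>m+w$. All operators except unbounded since consult their operands only at time-points from $i-w$ on. The formula $\lambda\,\mathsf S_{[a,\infty)}\,\beta$ holds at $i$ exactly if either it holds at $i-1$ and $\lambda$ holds at $i$, or $\beta$ holds at $i-a$ and $\lambda$ holds on $(i-a,i]$. This proves the claim.

Take $m'>m+w+\ell$, with $\ell$ from Fact A. The tables at $m,\dots,m+w$ then depend only on $\mathcal F$, and there are only $2^{n^{O(1)}}$ possibilities for them. For large $n$, two distinct families give the same tables. For $T$ in their symmetric difference, $\theta$ gives the same verdict on both traces at $m'$, a contradiction. $\square$

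Since $\binom n{n/2}\ge 2^n/(n+1)$, this completes Theorem 1.

### Instability

Let $\mathit{Odd}_\delta$ be the sentence saying that, for some $\bar x$ with $q(\bar x)$, the formula $\chi(\bar x)$ has held at an odd number of time-points up to and including the present. This is a past MFODL sentence, using a match that starts with $(\neg\mathsf Y\top)?$. It is restricted if $\delta$ is a constraint.

**Proposition 13.** *If $\delta$ is unstable, then $\mathit{Odd}_\delta$ has no safe MFODL equivalent.*

Suppose that $\theta$ is a safe equivalent. We encode nested transactions in the data, so that $\mathit{Odd}_\delta$ counts the increments that survive. A safe formula must process a transaction before it learns whether that transaction will abort. We show that this limits the nesting depth it can handle.

**Transactions.** Let $\Sigma_d$ consist of an increment $\bullet$ and, for $1\le j\le d$, the letters $\langle_j$ (begin), $\rangle_j$ (commit) and $]_j$ (abort). Put $\mathcal N_0=\bullet^+$. Let $\mathcal N_j$ consist of the non-empty concatenations of words $u$, $\langle_j\,u\,\rangle_j$ and $\langle_j\,u\,]_j$ with $u\in\mathcal N_{j-1}$. The *weight* of a word is the number of increments outside all aborted pairs.

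For a position $s$ of $w\in\mathcal N_d$, let $\kappa(s)$ be the closing position of the innermost aborted pair strictly enclosing $s$, or $\infty$ if there is none. Order the positions by decreasing $\kappa$, breaking ties by increasing position, and call this linear order $\prec$. Then

$$\text{for }s<t,\qquad s\prec t\iff\kappa(s)>t. \tag{6}$$

Indeed, if $\kappa(s)\le t$, then $\kappa(t)>t\geq\kappa(s)$. If $\kappa(s)>t$, then either $\kappa(s)=\infty$ or the pair closing at $\kappa(s)$ encloses $t$. In both cases $\kappa(t)\le\kappa(s)$.

The bracket matching an opening bracket is the next closing bracket with the same index. So by (6), for each $d$, the order $\prec$ on any prefix is first-order definable in that prefix.

Take a sequence $(\bar a_k,\bar b_k)$ of length $|w|$ that witnesses instability. Give the $k$-th position in the order $\prec$ the data tuple $(\bar a_k,\bar b_k)$ and the event $q(\bar a_k)$. If its letter is $\bullet$, also give it $p(\bar b_k)$. Later time-points have no events. Put $\tau_i=gi$, where $g\ge1$ exceeds all finite endpoints in $\theta$. Call this trace $\sigma_w$.

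By (6), if $u\in\mathcal N_d$ is a prefix of $w$, then $\mathit{Odd}_\delta$ holds at the last position of $u$ exactly when $u$ has odd weight.

**Removing the future.** On these traces, $\mathsf X_I$ is either false or equal to $\mathsf X$. The operators $\mathsf U_I$ and $\blacktriangleright_I$ can use only the present time-point, so each is either false or can be replaced by its past counterpart with interval $[0,0]$. We may thus assume that $\mathsf X$ is the only future operator in $\theta$.

For $m$ at least the nesting depth of $\mathsf X$ in a safe $\alpha$, define a safe past formula $\alpha^{(m)}$. Prefix $\top$ and event atoms with $\mathsf Y^m$, put $(\mathsf X\beta)^{(m)}=\beta^{(m-1)}\wedge\mathsf Y^m\top$, and commute with the other constructions. By induction, $\alpha^{(m)}$ holds at $i$ exactly when $i\ge m$ and $\alpha$ holds at $i-m$.

We obtain a constant $\ell$ and a safe past sentence $\theta'$ such that, for all $d$ and $u\in\mathcal N_d$,

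$$\theta'\text{ holds at the last position of }u\bullet^\ell\text{ in }\sigma_{u\bullet^\ell}\iff u\text{ has odd weight}. \tag{7}$$

**Removing the data.** Take $\mathcal T$ from Fact A for $\theta'$. Regard its terms as functions of a fixed number of data tuples, and include the coordinate projections. A *code* for a value is such a term together with positions for its arguments. Every entry of a table at $i$ has a code with positions at most $i$.

Substitute terms of $\mathcal T$ in all possible ways into the filters of $\theta'$, its assignment equations, and the formula $x=y$. This gives finitely many rigid formulas. By Ramsey's theorem, there are arbitrarily long witnessing sequences on which the truth of each of these formulas depends only on the order type of the indices. Only finitely many such dependences are possible, so one of them occurs for all lengths. Use these sequences in the traces $\sigma_w$. Filters and equalities between coded values now depend only on the terms and on the $\prec$-order type of the positions.

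**An automaton for $\theta'$.** Indicate the positions of codes by *marks* on the letters. We build a deterministic automaton on marked words, starting from the one-state automaton and extending the current automaton $\mathcal A$ by steps of three kinds.

- **(A)** Take the product with a counter-free automaton. Such automata decide all first-order properties of words [16].
- **(B)** Take the product with the subset automaton that simulates $\mathcal A$ while guessing the position of one mark.
- **(C)** Form the *cascade* with an automaton $\mathcal B$. That is, at each step $\mathcal B$ reads a letter determined by the state of $\mathcal A$ and the input letter.

Fix a safe subformula $\alpha$ of $\theta'$, and choose a term and marks for each of its free variables. We claim that $\mathcal A$ can be extended so that its state determines the truth of $\alpha$ under the coded valuation, at the end of any prefix of a word in $\mathcal N_d$ that carries each of these marks once. Moreover, *the number of steps and the automata $\mathcal B$ do not depend on $d$*.

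The proof is by induction on $\alpha$. Event atoms, filters and assignment equations are first-order properties of the marked prefix, so they need only step (A). Boolean connectives need no further step. An existential quantifier is a disjunction over $\mathcal T$ followed by steps (B).

The operators $\mathsf Y$ and $\mathsf S$ are special cases of a match $\blacktriangleleft_I(\beta?\,r)$. Since the time-stamps are equidistant, a fixed automaton $\mathcal B$ decides this match from the truth values of its tests. Use step (C) to feed these values to $\mathcal B$, treating all tests as false until all marks have appeared, which step (A) detects. This finds exactly the matches that start no earlier than the last mark.

If a match starts at $j$, then $\beta$ holds at $j$, so the valuation has a code with positions at most $j$. Hence the formula holds under a given code if and only if $\mathcal B$ accepts some code with the same values. We run the construction on a second set of marks, test equality of values by step (A), and guess the second code by steps (B) and a disjunction over terms. This proves the claim.

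By the Krohn–Rhodes theorem [13], every $\mathcal B$ is simulated by a cascade of *permutation automata*, in which every letter permutes the states, and *reset automata*, in which every letter acts as the identity or as a constant. Make this replacement in all steps (C). The total number of permutation steps does not depend on $d$. **Let $d$ be this number.**

**Fooling the automaton.** Call an unmarked word $z$ *aperiodic* for $\mathcal A$ if $z^N$ and $z^{N+1}$ induce the same map on its states for some $N\ge1$.

**Lemma 14.** *Let $z\in\mathcal N_j$ have odd weight and be aperiodic for $\mathcal A$. Then $z$ remains aperiodic after a step (A), a step (B), or a cascade with a reset automaton. If $j<d$, then after a cascade with a permutation automaton some word of odd weight in $\mathcal N_{j+1}$ is aperiodic.*

*Proof.* Every word is aperiodic for a counter-free automaton, which settles (A).

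For (B), the guessed mark lies in at most one copy of $z$. In $z^{2N+1}$ there are $N$ consecutive unmarked copies, to which we can add one. In $z^{2N+2}$ there are $N+1$, from which we can delete one. So the two words act equally on the subset automaton.

For a reset automaton, the state of $\mathcal A$ is fixed by $z$ after $N$ copies. Each further copy acts on the second component by the same map, which is the identity or a constant. So $z^{N+1}$ and $z^{N+2}$ act equally.

Now consider a cascade with a permutation automaton. The words $U=z^N$ and $U'=z^{N+1}$ act equally on $\mathcal A$ and have weights of different parity. Using brackets of index $j+1$, put
$$c=\langle\,U\,\rangle,\qquad c'=\langle\,U'\,\rangle,\qquad a=\langle\,U\,],\qquad a'=\langle\,U'\,].$$

Let $S$ be the finite semigroup of maps induced on the cascade by $\{c,a\}^+$. Choose $f\in\{c,a\}^+$ inducing an idempotent $e$ in the minimal ideal of $S$. Then $eSe$ is a group. Let $m$ be twice its order, so that $(fcf)^m$ and $(faf)^m$ both induce $e$. Define
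$$\widetilde c=fc'f\,(fcf)^{m-1},\qquad\widetilde a=fa'f\,(faf)^{m-1}.$$
Since $m$ is even, $\widetilde c$ has odd weight and $\widetilde a$ has even weight. We show that they induce the same map.

Take any state, and let $(q,r_1)$ be its image under $f$, where $q$ is the state of $\mathcal A$. The words $\langle U$ and $\langle U'$ act equally on the first component and by permutations on the second. So there is an $r_2$ with
$$(q,r_1)\cdot\langle U'=(q,r_2)\cdot\langle U.$$
This $r_2$ does not depend on which bracket closes the transaction.

Since $e$ is idempotent, $f$ fixes $q$ and acts on the states $(q,\cdot)$ as an idempotent permutation, hence as the identity. Therefore $\widetilde c$ sends the original state to
$$(q,r_2)\cdot cf(fcf)^{m-1}=(q,r_2)\cdot(fcf)^m=(q,r_2).$$
The same calculation applies to $\widetilde a$.

Let $h$ be their common map, and choose $n\ge1$ with $h^n$ idempotent. The word $\widetilde c\,\widetilde a^{\,n-1}\in\mathcal N_{j+1}$ has odd weight and induces $h^n$, so it is aperiodic. $\square$

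Start with $z=\bullet$ and apply Lemma 14 at every step of the construction. We obtain a word $z\in\mathcal N_d$ of odd weight that is aperiodic for the final automaton. For large $N$, the words $z^N\bullet^\ell$ and $z^{N+1}\bullet^\ell$ lead to the same state, so $\theta'$ has the same value at their ends. This contradicts (7). Proposition 13 follows, and with it Theorem 2 and the necessity of stability in Theorem 3. $\square$

### Necessity of collapse

Suppose safety is complete for all of MFOTL or all of MFODL. Let $\varphi(\bar x)$ be a first-order formula over $\mathbb D$ and some finite relations. Take a safe equivalent $\theta$ of $\exists\bar x\,(q(\bar x)\wedge\varphi)$, with $q$ fresh. Consider the traces with $\tau_i=i$ that carry the relations at time-point $0$ and no events afterwards.

At any fixed time-point, each temporal operator of $\theta$ unfolds into a fixed Boolean combination of its operands at finitely many time-points. By Fact A, each quantifier can be replaced by a disjunction over $\mathcal T$ and quantifiers over the values in the trace. So, at time-point $0$, the sentence $\theta$ is equivalent to one that quantifies only over those values.

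Now let $q$ be the singleton $\{\bar x\}$. An atom $q(\bar t)$ becomes $\bar t=\bar x$. Each quantifier becomes a quantifier over the values of the original relations, together with finitely many substitutions of variables from $\bar x$. The result is equivalent to $\varphi(\bar x)$, so $\mathbb D$ has RQC. This completes Theorem 3. $\square$

## 7 Conclusion

We characterised the data domains over which safe formulas with definable filters, without aggregation or recursion, are complete for future-bounded MFOTL and MFODL. For restricted quantifiers, the criteria are finite VC dimension and stability respectively. The two failures have different causes. Infinite VC dimension forces any deterministic monitor to keep exponentially much information. Instability alone defeats only the non-recursive table operations, and past recursion repairs it.

**Future work.** Our translations establish expressibility and are not optimised. Names increase the arity of tables, and nested operators compound this increase. The smallest arity needed for a given formula remains to be determined. Aggregations fall outside Fact A, since they can create values that no fixed set of terms describes, and they need a separate analysis. Finally, the proofs have not been mechanised. A formalisation for order and linear arithmetic would be a first step towards a verified rewriting front end for VeriMon+.

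## References

1. S. Abiteboul, R. Hull, V. Vianu. *Foundations of Databases*. Addison-Wesley, 1995.
2. D. Basin, T. Dardinier, L. Heimes, S. Krstić, M. Raszyk, J. Schneider, D. Traytel. A formally verified, optimized monitor for metric first-order dynamic logic. IJCAR 2020.
3. D. Basin, F. Klaedtke, S. Müller, E. Zălinescu. Monitoring metric first-order temporal properties. *J. ACM* 62(2), 2015.
4. M. Benedikt, E. Hrushovski. Embedded finite models beyond restricted quantifier collapse. LICS 2023. arXiv:2304.09231.
5. M. Benedikt, L. Libkin. Relational queries over interpreted structures. *J. ACM* 47(4), 2000.
6. H. Chase, J. Freitag. Model theory and machine learning. *Bull. Symb. Logic* 25(3), 2019.
7. A. Chernikov, P. Simon. Externally definable sets and dependent pairs II. *Trans. AMS* 367(7), 2015.
8. J. Chomicki. Efficient checking of temporal integrity constraints using bounded history encoding. *ACM TODS* 20(2), 1995.
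9. J. Chomicki, D. Toman, M. Böhlen. Querying ATSQL databases with temporal logic. *ACM TODS* 26(2), 2001.
10. S. Eshel, I. Kaplan. On uniform definability of types over finite sets for NIP formulas. *J. Math. Logic* 21(3), 2021. arXiv:1904.10336.
11. K. Havelund, D. Peled, D. Ulus. First order temporal logic monitoring with BDDs. FMCAD 2017.
12. J. J. Huerta y Munive. Relaxing safety for metric first-order temporal logic via dynamic free variables. arXiv:2206.08714, 2022.
13. K. Krohn, J. Rhodes. Algebraic theory of machines I. *Trans. AMS* 116, 1965.
14. L. Lima, J. J. Huerta y Munive, D. Traytel. Explainable online monitoring of metric first-order temporal logic. TACAS 2024.
15. N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 1988.
16. R. McNaughton, S. Papert. *Counter-Free Automata*. MIT Press, 1971.
17. S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. *J. ACM* 63(3), 2016.
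18. M. Raszyk. *Efficient, Expressive, and Verified Temporal Query Evaluation*. PhD thesis, ETH Zürich, 2022.
19. M. Raszyk, D. Basin, S. Krstić, D. Traytel. Practical relational calculus query evaluation. ICDT 2022.
20. J. Schneider, D. Basin, S. Krstić, D. Traytel. A formally verified monitor for metric first-order temporal logic. RV 2019.
21. S. Shelah. *Classification Theory and the Number of Nonisomorphic Models*, 2nd edition. North-Holland, 1990.
22. S. Zingg, S. Krstić, M. Raszyk, J. Schneider, D. Traytel. Verified first-order monitoring with recursive rules. TACAS 2022.
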